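# Streaming Wasserstein Barycenters: Optimal Rates and a Patch Test for Recovering the Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Data streams with different distributions can be fused by fixing $n$ support points and learning the weights of their Wasserstein barycenter, with machines exchanging only single integers. The original guarantees for this method concern the objective value, whereas applications use the weights themselves. We determine exactly when the weights can be trusted. On any closed $d$-dimensional manifold, the optimal weights on quasi-uniform meshes converge in total variation, for all absolutely continuous inputs, if and only if the meshes pass a *patch test*: the volumes of their Voronoi cells must be asymptotically independent of the metric used to draw the cells. Lattices pass, and randomly jittered lattices fail. We also give a one-pass multilevel algorithm with the same integer messages. For $d\ge5$ it attains the minimax $W_1$ rate $T^{-1/d}$ after $T$ rounds, and it recovers the density exactly when the patch test holds and $T/n\to\infty$. Finally, we answer a question of Staib, Claici, Solomon and Jegelka: if one input has bounded density, a mesh of width $h$ has $W_2$ error $O(h^{1/2})$, and this exponent is optimal.

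## 1 Introduction

When sensors or posterior samplers each produce their own distribution, the Wasserstein barycenter [1] combines them into one. Staib et al. [21] showed how to approximate it from streams of samples. They discretize only the barycenter, and a master machine counts how often each support point wins a simple pricing game. They proved that the normalized counts nearly minimize the barycenter objective, and asked for a bound on the distance from the discretized barycenter to the true one.

In practice one needs more than that. The counts are plotted as a density and used to assign probabilities to events, and both uses require convergence in total variation. This is delicate: on a mesh of width $h$, moving a constant fraction of the mass to neighboring points changes the objective by only $O(h^2)$, the order of the discretization error itself. Indeed, the linear program obtained by also discretizing the inputs is known to return irregular weights [7].

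We show that the semi-discrete method does recover the density, without any smoothness of the inputs, provided the support points have a specific geometric property.

**Contributions.** **1.** We give a necessary and sufficient condition on the support points for convergence in total variation (Theorem 4.2). This is our main result. **2.** We give a multilevel streaming algorithm that reaches the accuracy of the mesh in $O(n)$ rounds when $d\ge5$, and that tolerates drifting inputs (Theorems 3.1 and 4.1). The standard regret bound for unpreconditioned ascent requires about $n^{1+4/d}$ rounds. **3.** We find the optimal worst-case discretization rate in every $W_p$, $p<\infty$ (Theorem 4.1).

### 1.1 Related work

**Stability and discretization.** Carlier, Delalande and Mérigot [3] bound $W_2^6$ by the excess objective in Euclidean space, assuming two-sided density bounds and conditions on the support. An objective error of order $h^2$ then gives the rate $h^{1/3}$. Mérigot's sharp stability theorem for Brenier maps [18] uses averaged regularity of convex potentials, following [4]. Our Lemma 4.1 is a Riemannian version of that mechanism, and we claim no novelty for its Euclidean case. Such estimates do not resolve individual weights. We know of no earlier total variation result for unregularized fixed-support barycenters. The name of our criterion comes from the patch test for finite elements [14].

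**Algorithms.** We retain the game used in [21], which builds on [11] and on online gradient ascent [22]. Later distributed methods [9] treat an entropically regularized problem on a given support. The recent method of [23] has rates for the objective but not for $W_2$. Sobolev preconditioning of barycenter potentials appears in [15]. Our features borrow from multilevel preconditioners [2] and chaining in online regression [10].

## 2 Background

Let $(M,g)$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d$, with distance $|xy|$. Compactly supported Euclidean problems are included by placing them in a large flat torus. Put $c(x,y)=\frac12|xy|^2$ and
$$F[\nu]=\frac1{2J}\sum_{j=1}^J W_2^2(\mu_j,\nu).$$
For closed $K\subset M$, let $\nu_K^*$ minimize $F$ over $\mathcal P(K)$, with value $F_K^*$. We omit the subscript when $K=M$. The norm $\|\cdot\|$ on measures is total variation, which for discrete measures is the $\ell_1$ norm of the weights.

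Fix $\beta\in(0,1]$. For $h\le\frac12$, an *$h$-mesh* is a set $Y\subset M$ whose points are at least $\beta h$ apart and come within $h$ of every point of $M$. It has $n\asymp h^{-d}$ points. Let $\Pi:M\to Y$ be the nearest-point map, with cells $V_z=\Pi^{-1}(z)$. Fix a smooth embedding $M\subset[0,1)^{d'}$. Unless stated otherwise, constants $C$ depend only on $M$, this embedding, $J$ and $\beta$.

For continuous functions on $K$, define
$$v^K(x)=\min_{z\in K}\{c(x,z)-v(z)\},\qquad 
\mathcal L_K(\eta,v)=\frac1J\sum_j\Big(\int v_j\,d\eta+\int v_j^K\,d\mu_j\Big).$$
We use the following known facts.

**(B1)** [6, 17] There is $L$ such that every $c(\cdot,z)$ is $L$-semiconcave. If $z=\exp_xw$ and $|w|=|xz|$, then $c(\exp_x\xi,z)\le c(x,z)-\langle w,\xi\rangle+\frac L2|\xi|^2$. Every $v^K$ is $L$-semiconcave and $\operatorname{diam}(M)$-Lipschitz. Where it is differentiable, its minimizer is unique and is reached by the minimizing geodesic with initial velocity $-\nabla v^K(x)$.

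**(B2)** [5] For $\eta\in\mathcal P(K)$, we have $F[\eta]=\max_v\mathcal L_K(\eta,v)$. There are *optimal potentials* $v$, meaning that $\sum_jv_j=0$ and $\mathcal L_K(\cdot,v)\equiv F_K^*$. Optimal plans from $\mu_j$ to $\nu_K^*$ then send $x$ to minimizers in $v_j^K(x)$. In particular, $\nu_K^*$ is unique if $\mu_1$ is absolutely continuous.

**(B3)** [16, Theorem 5.1] If $\mu_1$ is absolutely continuous, so is $\nu^*$.

**(B4)** [6, Proposition 4.1 and Theorem 4.2] Suppose $f=v^M$ and $X=\exp(-\nabla f)$ transports one absolutely continuous measure $\nu$ to another. Then, for $\nu$-a.e. $y$, the point $X(y)$ is outside the cut locus of $y$, and $c(X(y),\cdot)-f$ has a positive definite Hessian at $y$.

**(B5)** By Liouville's theorem, if $x$ is uniform on $M$ and $e$ is a uniform unit vector at $x$, then $\exp_x(se)$ is uniform on $M$ for every $s$.

## 3 Algorithm

### 3.1 Mathematical preliminaries

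A general transport potential can have kinks. Barycenter potentials can be chosen without them.

**Lemma 3.1.** *For arbitrary inputs there are optimal potentials $\psi=(\psi_1,\dots,\psi_J)$ on $M$ that extend to $\mathbb R^{d'}$ with $C^{1,1}$ norm at most $C$.*

The proof is in Appendix A. Fix any such family, and set
$$G_j(x,z)=c(x,z)-\psi_j^M(x)-\psi_j(z)\ge0.$$
Write $\mathcal T_G$ for the optimal transport cost with ground cost $G$. Then
$$F[\eta]-F^*=\frac1J\sum_j\mathcal T_{G_j}(\mu_j,\eta).\tag{1}$$
Since $G_j(x,\cdot)$ is nonnegative and $C$-semiconcave,
$$G_j(x,y)=0\quad\Longrightarrow\quad G_j(x,z)\le C|yz|^2.\tag{2}$$
Composing optimal plans with $\Pi$ therefore gives
$$F_Y^*\le F[\Pi_\#\nu^*]\le F^*+Ch^2.\tag{3}$$

We will only need to test a candidate against small perturbations of $\psi$. Let $\mathcal U$ consist of the functions on $Y$ that are either $h$-Lipschitz or bounded by $Jh^2$. The *residual* of $\eta\in\mathcal P(Y)$ is
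$$\operatorname{res}(\eta)=\sup_{u\in\mathcal U}\mathcal L_Y\big(\eta,(\psi_1+u,\psi_2,\dots,\psi_J)\big)-F_Y^*.$$
By (B2), $\operatorname{res}(\eta)\le F[\eta]-F_Y^*$.

### 3.2 Deriving the multilevel representation

Consider the dyadic scales $r=1,\frac12,\frac14,\dots$ down to the first with $r\le h$. At scale $r$, at most $Cr^{-d}$ dyadic cubes $Q\subset\mathbb R^{d'}$ meet $Y$. Denote their centers by $y_Q$. The feature vector $\Phi(y)$ has a block
$$r^{1-d/4}\,\mathbf 1_Q(y)\,\big(1,(y-y_Q)/r\big)$$
for each such cube, and a coordinate $h^{1-d/4}\mathbf 1_{y=z}$ for each $z\in Y$. Put
$$\Sigma=h^{2-d/2}+\sum_r r^{2-d/2},\qquad
T_0=\frac{\Sigma^2}{h^4}\asymp\begin{cases}h^{-4},&d\le3,\\ n\log^2(1/h),&d=4,\\ n,&d\ge5.\end{cases}$$
Note that $|\Phi(y)|^2\le C\Sigma$.

**Lemma 3.2.** *Up to an additive constant, each $\psi_j|_Y$ and each $u\in\mathcal U$ equals $\langle\theta,\Phi(\cdot)\rangle$ for some $\theta$ with $|\theta|^2\le C\Sigma$.*

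*Proof.* Telescope the affine Taylor polynomials of $\psi_j$ at the centers of the cubes containing $y$. The term at scale $r$ is $a+b\cdot(y-y_Q)/r$ with $|a|+|b|\le Cr^2$. This scale contributes at most $Cr^{-d}r^4/r^{2-d/2}=Cr^{2-d/2}$ to $|\theta|^2$. The remainder is $O(h^2)$, and storing it in the last $n$ coordinates contributes $Ch^{2-d/2}$.

For an $h$-Lipschitz function, telescope one value chosen from each cube. The increments are $O(hr)=O(r^2)$, so the same bound holds. A function bounded by $Jh^2$ uses only the last $n$ coordinates. ∎

### 3.3 Algorithm and convergence

> **Algorithm 1: Multilevel Ascent**
>
> Initialize $\theta^1=\dots=\theta^J=0$. For $s=1,\dots,T$:
>
> 1. The master broadcasts $z_s\in\arg\min_{z\in Y}\langle\sum_j\theta^j,\Phi(z)\rangle$.
> 2. Worker $j$ draws a fresh sample $x$ and sends $y_s^j\in\arg\min_{z\in Y}\{c(x,z)-\langle\theta^j,\Phi(z)\rangle\}$.
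> 3. Update $\theta^j\leftarrow\theta^j+T^{-1/2}\big(\Phi(z_s)-\Phi(y_s^j)\big)$.
>
> Return $\bar\nu_T=\frac1T\sum_s\delta_{z_s}$.

**Theorem 3.1.** *Suppose the samples are independent, and that in every round worker $j$ samples from a law within $W_1$ distance $\Delta$ of $\mu_j$. Then*
$$\mathbb E\operatorname{res}(\bar\nu_T)\le C\big(h^2\sqrt{T_0/T}+\Delta\big).$$

The proof is in Appendix B. It assumes no bound on the iterates. Restarting every $T$ rounds turns it into a tracking guarantee for drifting inputs.

### 3.4 Parallel implementation

Worker $j$ stores $\theta^j$. The master stores only $\sum_j\theta^j$ and the counts. Each message is the index of one support point, and each update changes $O(\log n)$ coefficients. A potential can be evaluated on all of $Y$ by one pass through the tree of cubes. Thus every machine stores $O(n)$ numbers, and a round costs $O(n)$ operations per worker and $O(n+J\log n)$ for the master.

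## 4 Consistency

We begin with the rates that hold on every mesh.

**Theorem 4.1.** *Suppose $\mu_1$ has density at most $\Lambda$, and allow constants to depend on $\Lambda$. The other inputs are arbitrary.*

1. *For $K\in\{M,Y\}$ and $\eta\in\mathcal P(K)$, we have $W_1(\eta,\nu_K^*)^2\le C(F[\eta]-F_K^*)$.*
2. *For $1\le p<\infty$, and in the setting of Theorem 3.1,*
$$W_p(\nu_Y^*,\nu^*)\le Ch^{1/p},\qquad \mathbb E\,W_1(\bar\nu_T,\nu^*)\le C\big(h+h\sqrt{T_0/T}+\Delta/h\big).$$
3. *In every dimension, the exponent $1/p$ is optimal on a flat torus, uniformly over inputs with bounded densities.*

**Remark 4.1.** For $d\ge5$ and $\Delta=0$, taking $n\asymp T$ gives $W_1$ error $O(T^{-1/d})$. This is minimax optimal for fixed $J$. Indeed, equal inputs reduce the task to estimating a bounded density from $JT$ samples, whose $W_1$ risk on a cube is at least of order $(JT)^{-1/d}$ [19].

An error of order $h$ in $W_1$ says nothing about individual weights. These depend on the following property.

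**Definition 4.1 (Patch Test).** For a smooth Riemannian metric $a$ on $M$, let $\Pi^a$ and $V_z^a$ be the nearest-point map and cells of $Y$ for the distance induced by $a$. A sequence of $h$-meshes with $h\to0$ *passes the patch test* if, for every $a$,
$$\sum_{z\in Y}\big|\operatorname{vol}(V_z^a)-\operatorname{vol}(V_z)\big|\longrightarrow0.$$
Both volumes are measured in the original metric $g$.

We can now state the main result.

**Theorem 4.2.** *Fix a sequence of $h$-meshes with $h\to0$, and run lengths with $T/T_0\to\infty$ and $\Delta=0$. The following are equivalent.*

*(a) The meshes pass the patch test.*

*(b) For every $J$ and all absolutely continuous inputs, $\|\nu_Y^*-\Pi_\#\nu^*\|\to0$.*

*(c) For every $J$ and all absolutely continuous inputs, $\mathbb E\|\bar\nu_T-\Pi_\#\nu^*\|\to0$.*

*If these hold, the inputs are absolutely continuous, and $\mu_1$ has bounded density, then also $W_1(\nu_Y^*,\Pi_\#\nu^*)=o(h)$.*

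Cell averages of an integrable function converge to it in $L^1$. So (b) and (c) say precisely that the histogram $\sum_zw_z\mathbf 1_{V_z}/\operatorname{vol}(V_z)$ of the computed weights converges in $L^1$ to the density of $\nu^*$.

**Corollary 4.1.** *Let $d\ge5$ and $\Delta=0$, with arbitrary run lengths. Then (c) holds if and only if the meshes pass the patch test and $T/n\to\infty$.*

*Proof.* Since $T_0\asymp n$, it remains to show that (c) forces $T/n\to\infty$. Suppose $T/n$ is bounded along a subsequence. Take equal inputs whose density on a fixed small ball is a sufficiently small positive constant. Each cell in that ball then has mass at most $1/(2T)$. The output weights are multiples of $1/T$, so the error on each such cell is at least its mass. ∎

### 4.1 Wasserstein rates

**Lemma 4.1.** *Let $\mu$ have density at most $\Lambda$, let $v$ be continuous on $K$, and let $S(x)$ be the minimizer in $v^K(x)$. If $u$ is $t$-Lipschitz on $K$, then*
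$$\int(v+u)^K\,d\mu\ge\int v^K\,d\mu-\int u\,d(S_\#\mu)-C\Lambda t^2.$$

*Proof.* Put $\varphi=v^K$ and $G(x,z)=c(x,z)-\varphi(x)-v(z)$. Then
$$(v+u)^K(x)\ge\varphi(x)-u(Sx)-P(x),\qquad P(x)=\sup_{z\in K}\{t\,|z\,Sx|-G(x,z)\}\ge0.$$
Let $L'$ be a common Lipschitz constant of the exponential maps on balls of radius $\operatorname{diam}M$, and put $s=2L't$. At a point of differentiability of $\varphi$, define for unit vectors $e$
$$\Gamma(x,e)=\varphi(x)+s\langle\nabla\varphi(x),e\rangle+\tfrac L2s^2-\varphi(\exp_xse).$$
Write $z\in K$ as $\exp_xw$ with $|w|=|xz|$. Since $\varphi\le c(\cdot,z)-v(z)$, (B1) gives
$$\Gamma(x,e)\ge s\langle w+\nabla\varphi(x),e\rangle-G(x,z).$$
Taking $z=Sx$ shows that $\Gamma\ge0$. For general $z$, we have $|z\,Sx|\le L'|w+\nabla\varphi(x)|$. Hence $\Gamma(x,e)\ge t|z\,Sx|-G(x,z)$ whenever $e$ is within angle $\pi/3$ of $w+\nabla\varphi(x)$.

It follows that $P(x)\le C\operatorname{avg}_e\Gamma(x,e)$. By (B5), this average has integral $\frac L2s^2\operatorname{vol}(M)$ over $M$. ∎

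*Proof of Theorem 4.1.* Perturb the first of a family of optimal potentials on $K$ by $tf$, where $f$ is 1-Lipschitz. By (B2) and Lemma 4.1, the resulting value of $\mathcal L_K(\eta,\cdot)$ is at least
$$F_K^*+\frac1J\Big(t\int f\,d(\eta-\nu_K^*)-Ct^2\Big).$$
It is at most $F[\eta]$. Optimizing over $f$ and $t$ proves part 1.

For part 2, use $K=M$, the potentials $\psi$, and $t=h$. Since $\mathcal L_Y\ge\mathcal L_M$, inequality (3) gives
$$W_1(\eta,\nu^*)\le Ch+J\operatorname{res}(\eta)/h\qquad(\eta\in\mathcal P(Y)).$$
Now use $\operatorname{res}(\nu_Y^*)\le0$, the bound $W_p^p\le(\operatorname{diam}M)^{p-1}W_1$, and Theorem 3.1. Part 3 is proved in Section 5.3. ∎

### 4.2 The problem at the scale of the mesh

For the rest of Section 4, all inputs are absolutely continuous. Let $\rho$ be the density of $\nu^*$, let $X_j$ be the optimal map from $\nu^*$ to $\mu_j$, and put $D_j(y,z)=G_j(X_j(y),z)$. For $\nu^*$-a.e. $y$ there are a matrix $A_j(y)\succ0$ and a number $\kappa_j(y)>0$ such that
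$$D_j(y,\exp_y\xi)=q_{A_j(y)}(\xi)+o(|\xi|^2),\qquad \kappa_j(y)|yz|^2\le D_j(y,z)\le C|yz|^2,\tag{4}$$
where $q_A(\xi)=\frac12\xi^\top A\xi$.

To see this, note that $f=(\psi_j^M)^M$ satisfies $f\ge\psi_j$, with equality $\nu^*$-a.e., and that $\psi_j$ is twice differentiable a.e. Applying (B4) to $f$ gives the expansion and its positivity. By (B1) at $X_j(y)$, the only zero of $D_j(y,\cdot)$ is $y$, so compactness gives the lower bound. The upper bound is (2). On the exceptional set we redefine $D_j=c$, so that (4) holds everywhere.

Let $R_j(y)$ minimize $D_j(y,\cdot)$ over $Y$, with minimum $m_j(y)$. Thus input $j$ prefers to round the barycenter to the mesh in its own metric $A_j$. Ignoring the need for the inputs to agree gives the lower bound
$$\underline F:=\mathcal L_Y(\cdot,\psi)=F^*+\frac1J\sum_j\int m_j\,d\nu^*\le F_Y^*.$$

A *pattern* is a $\beta$-separated set $Z\subset\mathbb R^d$ with covering radius at most 1. For $A\succ0$, let $\Pi^A\xi$ minimize $q_A(\xi-z)$ over $z\in Z$, with cells $V_z^A$. Call $Z$ *balanced* if $|V_z^A|=|V_z^I|$ for every $z$ and $A$.

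Identify $T_pM$ isometrically with $\mathbb R^d$, and set $E_p(\xi)=\exp_p(h\xi)$. For fixed $p$, the sets $E_p^{-1}(Y)$ converge locally to patterns along subsequences. We call these *limit patterns*, and label nearby mesh points by their limits. By (B5), every radial probability density $\omega$ satisfies
$$\int_MH\,d\mathrm{vol}=\int_M\int\omega(\xi)H(E_p\xi)\,d\xi\,dp.\tag{5}$$

**Lemma 4.2.** *Every subsequence of the meshes has a further subsequence such that the following hold for a.e. $p$.*

1. *$\rho\circ E_p\to\rho(p)$, both a.e. and in $L^1_{\rm loc}$.*
2. *For a.e. $\xi$, we have $\kappa_j(E_p\xi)\to\kappa_j(p)$, and $h^{-2}D_j(E_p\xi,E_p\zeta)\to q_{A_j(p)}(\zeta-\xi)$ locally uniformly in $\zeta$.*
3. *If the patch test holds, all limit patterns at $p$ are balanced.*

*Conversely, the patch test holds if all limit patterns at a.e. $p$ are balanced.*

*Proof.* By (5) and approximation by continuous functions, $H(E_p\xi)\to H(p)$ in measure on $M\times B_N$ for measurable $H$. The convergence is in $L^1$ if $H$ is integrable. Apply this to $\rho$, $\kappa_j$ and the entries of $A_j$ in charts.

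The remainder in (4), maximized over a ball of radius $Nh$ and divided by $h^2$, tends to zero at every $y$. By (5), its value at $E_p\xi$ tends to zero in measure. A diagonal subsequence gives parts 1 and 2.

For $N\ge1$, the integral over $p$ of the bounded function
$$h^{-d}\sum_{z\in Y:\,|pz|\le Nh}|\operatorname{vol}(V_z^a)-\operatorname{vol}(V_z)|$$
is comparable to $N^d$ times the sum in Definition 4.1. The rescaled volumes converge to $|V_z^{a(p)}|$ and $|V_z^I|$ whenever the patterns converge. Using a countable dense family of metrics and continuity in $A$ gives part 3. Bounded convergence gives the converse. ∎

By part 2 and (4), near-minimizers of $D_j(E_p\xi,\cdot)$ on $Y$ stay within $O(h)$ of $p$. So when the patterns converge, $R_j(E_p\xi)$ is eventually the point labelled $\Pi^{A_j(p)}\xi$, for a.e. $\xi$.

We will pass from local upper bounds to global ones using (5) and reverse Fatou. This is valid for integrands bounded above by $C\rho$, because local averages of $\rho$ converge in $L^1(M)$.

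**Lemma 4.3.** *Put $b(A)=C_{d,\beta}\operatorname{cond}(A)^d/\lambda_{\min}(A)$. For possibly random $\eta\in\mathcal P(Y)$ and $0<\tau\le J$,*
$$\limsup_{h\to0}\mathbb E\|\eta-R_{1\#}\nu^*\|\le\frac J\tau\limsup_{h\to0}\frac{\mathbb E\operatorname{res}(\eta)+F_Y^*-\underline F}{h^2}+2\int\min\{1,\tau b(A_1)\}\,d\nu^*.$$

*Proof.* Let $\mathcal B$ be the set of $y$ for which some $z\in Y\setminus\{R_1y\}$ has $D_1(y,z)\le m_1(y)+2\tau h^2$. If $|u|\le\tau h^2$, then
$$\min_{z\in Y}\{D_1(y,z)-u(z)\}\ge m_1(y)-u(R_1y)-2\tau h^2\mathbf 1_{\mathcal B}(y).$$
Integrating and optimizing over $u$ gives
$$\operatorname{res}(\eta)+F_Y^*-\underline F\ge\frac{\tau h^2}J\big(\|\eta-R_{1\#}\nu^*\|-2\nu^*(\mathcal B)\big).$$

For a pattern with cost $q_A$, the corresponding set occupies at most a fraction $\min\{1,\tau b(A)\}$ of the unit ball. Indeed, we may assume $\tau\le\lambda_{\min}(A)$. Then at most $C_{d,\beta}\operatorname{cond}(A)^d$ pairs of points compete, and each pair contributes a slab of width at most $4\tau/(\beta\lambda_{\min}(A))$. Lemma 4.2, (5) and reverse Fatou give the claimed bound on $\limsup\nu^*(\mathcal B)$. ∎

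The two directions of Theorem 4.2 rest on two Euclidean lemmas, proved in Appendix C. In both, $\chi$ is a nonzero smooth radial function with values in $[0,1]$ and compact support in $B_1$, and $\chi_N=\chi(\cdot/N)$. Write $z\sim z'$ when $|z-z'|\le4$.

**Lemma 4.4.** *If $Z$ is balanced, $A\succ0$ and $N\ge N_0(A,\chi)$, then every $u:Z\cap B_{N-2}\to\mathbb R$ satisfies*
$$\Big|\int\chi_N(\xi)\big[u(\Pi^I\xi)-u(\Pi^A\xi)\big]\,d\xi\Big|\le\frac{C(A,\chi)}N\sum_{z\sim z'}|u(z)-u(z')|.$$

**Lemma 4.5.** *Let $d\ge2$ and $\omega_N=\chi_N/\int\chi_N$. Let $e_\#$ denote projection onto the direction $e$. As $N\to\infty$,*
$$\int_{S^{d-1}}W_2^2\big(e_\#\omega_N,\;e_\#\Pi^A_\#\omega_N\big)\,de\longrightarrow0,$$
*uniformly over all patterns and over $A$ in compact sets of positive definite matrices.*

### 4.3 The patch test is sufficient

Assume (a). The main step is to prove
$$F[\Pi_\#\nu^*]\le\underline F+o(h^2).\tag{6}$$
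It suffices to work along a subsequence from Lemma 4.2. Write a maximizer of $\mathcal L_Y(\Pi_\#\nu^*,\cdot)$ as $(\psi_j+h^2u_j)_j$. Then $h^{-2}(F[\Pi_\#\nu^*]-\underline F)$ is the average over $j$ of $\int H_j\,d\nu^*$, where
$$H_j(y)=u_j(\Pi y)+\min_{z\in Y}\{h^{-2}D_j(y,z)-u_j(z)\}-h^{-2}m_j(y).$$
Fix $j$ and drop the index. Testing different points in the minimum gives, for a fixed constant $C_0$,
$$H(y)\le C_0-\max_{z\in Y:\,|yz|\le6h}\big(u(z)-u(\Pi y)\big)_+,\qquad H(y)\le u(\Pi y)-u(Ry).\tag{7}$$
Set $I_h(p)=\operatorname{avg}_{\xi\in B_N}(H\rho)(E_p\xi)$. We claim that, for a.e. $p$ and all $N$ large enough in terms of $p$ and $\chi$,
$$\limsup_{h\to0}I_h(p)\le\rho(p)\Big(C_0\operatorname{avg}_{B_1}(1-\chi)+\frac{C(p,\chi)}N\Big).\tag{8}$$

We may assume that the left side is positive, which forces $\rho(p)>0$. Take a subsequence that attains it, on which $I_h(p)\ge0$ and the patterns converge to a balanced $Z$. For small $h$,
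$$\int_{B_N}\big((C_0-H)\rho\big)(E_p\xi)\,d\xi\le CN^d\rho(p).$$
Each rescaled cell centered in $B_{N-2}$ lies in $B_N$, and its $\rho$-weighted volume is at least $\rho(p)/C$. The first bound in (7) therefore yields
$$\sum_{z\sim z'\text{ in }B_{N-2}}|u(z)-u(z')|\le CN^d.$$
This graph is connected: a point of norm at least 2 has a neighbor whose norm is smaller by at least 1, and the points in $B_2$ are mutually adjacent. After subtracting constants and taking a further subsequence, $u$ thus converges on $Z\cap B_{N-2}$. The limit, still denoted $u$, obeys the same bound.

Combine $H\le C_0$, with weight $1-\chi_N$, and the second bound in (7), with weight $\chi_N$. Reverse Fatou gives
$$\lim I_h(p)\le\rho(p)\operatorname{avg}_{B_N}\Big(C_0(1-\chi_N)+\chi_N\big[u\circ\Pi^I-u\circ\Pi^{A(p)}\big]\Big).$$
Lemma 4.4 proves (8).

For every $N$, the left side of (8) is also at most $C_0\rho(p)$. Integrate in $p$ using (5), let $N\to\infty$, and then let $\chi$ increase to $\mathbf 1_{B_1}$. We obtain $\limsup\int H\,d\nu^*\le0$, which proves (6).

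Now let $\eta$ be any of $\Pi_\#\nu^*$, $\nu_Y^*$ and $\bar\nu_T$. By (6) and Theorem 3.1, the first term on the right in Lemma 4.3 is at most zero. Letting $\tau\to0$ shows that all three measures are asymptotically equal to $R_{1\#}\nu^*$ in expected total variation. This proves (b) and (c). The last assertion of Theorem 4.2 follows from (6) and Theorem 4.1(1) with $K=Y$. ∎

### 4.4 The patch test is necessary

Assume (b) or (c), and let $\eta$ be $\nu_Y^*$ or $\bar\nu_T$ accordingly. Every one-dimensional pattern is balanced, so assume $d\ge2$. We will construct inputs such that one prefers the metric $a$, while the others are almost indifferent to the rounding.

Scale $a$ so that $a\prec g$, which does not change its cells. Fix $\epsilon\in(0,1)$ and $p_0\in M$, and put $A=a(p_0)$. Constants $C_a$ depend only on $M$, $\beta$ and $a$, and in particular not on $J$.

**Splitting the metric.** Write $I-A=\int_{S^{d-1}}ee^\top w(e)\,de$ with $w$ bounded and positive. Such a $w$ is obtained by computing the covariance of $\mathcal N(0,I-A)$ in polar coordinates. By Lemma 4.5, we can choose $\omega=\omega_N$ so that
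$$\int W_2^2(e_\#\omega,e_\#\Pi^{A'}_\#\omega)\,w(e)\,de\le\epsilon$$
for every pattern and every $A'$ with $A/2\preceq A'\preceq2A$.

Partition the sphere into sets $\Omega_2,\dots,\Omega_J$ of positive measure and small diameter. Set $\Theta_1=A$ and $\Theta_j=\int_{\Omega_j}ee^\top w\,de$ for $j\ge2$. These matrices are positive definite and sum to $I$.

The measures above lie in a fixed ball. Hence a plan that is optimal for the cost $(e\cdot(\xi-\zeta))^2$ at one $e\in\Omega_j$ is uniformly close to optimal at every $e\in\Omega_j$. For a fine enough partition,
$$\sum_{j\ge2}\mathcal T_{q_{\Theta_j}}(\omega,\Pi^{A'}_\#\omega)\le\epsilon.\tag{9}$$

**Constructing the inputs.** In normal coordinates at $p_0$, put $\psi_j=\phi\,q_{I-J\Theta_j}$. Here $\phi$ is a smooth cutoff with values in $[0,1]$, equal to 1 near $p_0$ and supported within the injectivity radius. Then $\sum_j\psi_j=0$. Moreover, $c(p_0,\cdot)-\psi_j$ has its unique global minimum at $p_0$, with Hessian $J\Theta_j$.

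Define $X_j(y)=\exp_y(-\nabla\psi_j(y))$. On every sufficiently small ball $U$ around $p_0$, this map is a diffeomorphism onto its image. For $y\in U$, the point $y$ is a critical point of $c(X_j(y),\cdot)-\psi_j$, and by nondegeneracy it is the global minimizer.

Let $\nu^*$ be normalized volume on $U$, and let $\mu_j=X_{j\#}\nu^*$. These inputs are absolutely continuous. By duality, their barycenter is $\nu^*$ and the $\psi_j$ are optimal potentials. We use these smooth potentials to define the residual. The algorithm does not depend on that choice.

Each $A_j$ is continuous on $U$, with $A_j(p_0)=J\Theta_j$. For small $U$, the following therefore hold at every $p\in U$:

- $A/2\preceq A_1(p)/J\preceq2A$ and $|A_1(p)/J-a(p)|\le\epsilon$;
- inequality (9) holds with $A_j(p)/J$ in place of $\Theta_j$ and $2\epsilon$ in place of $\epsilon$.

**The first input determines the weights.** Use the competitor $R_{1\#}\nu^*$ in (1). Its first term is at most $\int m_1\,d\nu^*$, so
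$$F_Y^*-\underline F\le\frac1J\sum_{j\ge2}\mathcal T_{D_j}(\nu^*,R_{1\#}\nu^*).$$
By (5), $\nu^*=\int\nu_p\,dp$ with $\nu_p=\rho\cdot E_{p\#}\omega$. Transport costs are subadditive under this decomposition. The quantities $h^{-2}\mathcal T_{D_j}(\nu_p,R_{1\#}\nu_p)$ are uniformly bounded, and they eventually vanish for $p\notin\overline U$. For $p\in U$, whenever the patterns converge, they tend to
$$\rho(p)\,\mathcal T_{q_{A_j(p)}}\big(\omega,\Pi^{A_1(p)}_\#\omega\big).$$
Thus $\limsup h^{-2}(F_Y^*-\underline F)\le2\epsilon$. Since $b(A_1)\le C_a/J$ on $U$, Lemma 4.3 with $\tau=J\sqrt\epsilon$ gives
$$\limsup\mathbb E\|\eta-R_{1\#}\nu^*\|\le C_a\sqrt\epsilon.$$
The slab estimate in that lemma, together with $|A_1/J-a|\le\epsilon$, also gives $\limsup\nu^*(R_1\ne\Pi^a)\le C_a\epsilon$. By hypothesis, $\mathbb E\|\eta-\Pi_\#\nu^*\|\to0$. Therefore
$$\limsup\big\|\Pi^a_\#(\operatorname{vol}|_U)-\Pi_\#(\operatorname{vol}|_U)\big\|\le C_a\sqrt\epsilon\,\operatorname{vol}(U).$$

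This holds for all sufficiently small balls around every point. By Vitali's theorem, finitely many disjoint such balls cover all but volume $\epsilon$ of $M$. Summing over them and letting $\epsilon\to0$ proves (a), and completes the proof of Theorem 4.2. ∎

## 5 Examples

Here $h$ denotes the grid spacing, which is comparable to the covering radius.

### 5.1 Choosing support points

**Lattices pass.** Translations and point reflections preserve every $q_A$. If such symmetries act transitively on a pattern, all its $A$-cells have the same volume, namely the reciprocal of its density. Thus all lattices are balanced, as is the honeycomb. By Lemma 4.2, meshes that are piecewise smooth images of lattices also pass. The cubed sphere is one example.

**Periodicity is not enough.** In the plane, take $Z=2\mathbb Z^2\cup(\mathbb Z+\frac12)^2$ and $Y=hZ$, with $1/h$ an integer. Let the inputs be uniform on $[0,\frac32]\times[0,\frac12]$ and $[0,\frac12]\times[0,\frac32]$. Their barycenter is uniform on $[0,1]^2$, and $D_j(y,z)=q_{A_j}(y-z)$ with $A_1=\operatorname{diag}(\frac32,\frac12)$ and $A_2=\operatorname{diag}(\frac12,\frac32)$.

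Each integer unit square contains two points of $Z$, a corner and the center. By reflection symmetry, only these two compete within the square. The corner receives area $1/8$ in the Euclidean metric and area $1/6$ under either $A_j$. So $R_{1\#}\nu^*=R_{2\#}\nu^*$ attains $\underline F$ and equals $\nu_Y^*$. Consequently $\|\nu_Y^*-\Pi_\#\nu^*\|=1/12$ for every $h$.

**Random jitter fails.** Let $d\ge2$, and move each point of $\mathbb Z^d$ independently and uniformly within a ball of any fixed small radius. Choose a long primitive vector $k$, and a matrix $A$ for which $k$ belongs to an $A$-orthonormal basis of $\mathbb Z^d$. Moving only $k$ slightly toward the origin shrinks $V_0^A$ and leaves $V_0^I$ unchanged. By continuity, the two volumes differ with positive probability. Each cell depends on boundedly many points, so by the law of large numbers the rescaled meshes almost surely fail the patch test.

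### 5.2 Discretizing the inputs

Even on a lattice, it matters that the inputs remain continuous. On the line, let $\mu_1=\mu_2$ be uniform on $[0,1]$ and $\mu_3$ uniform on $[0,7]$. Their barycenter is uniform on $[0,3]$.

Round the inputs to $Y=h(\mathbb Z+\frac12)$, with $1/h$ an integer. Their mean quantile function takes the values $h(3k+l/3+\frac12)$ for $l=0,\dots,6$, each with probability $h/7$. The fixed-support linear program rounds these values to $Y$. Its weights therefore repeat as $h(\frac27,\frac37,\frac27)$ instead of $h(\frac13,\frac13,\frac13)$. The $\ell_1$ error is $4/21$ for every $h$.

### 5.3 Optimality of the Wasserstein exponent

Represent measures on $\mathbb R/2\mathbb Z$ by nondecreasing functions with $Q(u+1)=Q(u)+2$. By [8],
$$W_2^2(\mu,\nu)=\min_{\theta\in\mathbb R}\int_0^1|Q_\mu(u+\theta)-Q_\nu(u)|^2\,du.$$
Let $1/(4h)$ be a large integer and $\alpha=1/(4\pi)$. Take the two inputs
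$$Q_1(u)=u+\lfloor u\rfloor+\alpha h\sin(2\pi u/h),\qquad Q_2(u)=u-\tfrac12+\lfloor u+\tfrac12\rfloor.$$
Both have density at most 2. With $P_\theta=\frac12(Q_1+Q_2(\cdot+\theta))$, minimizing $2F$ amounts to minimizing
$$\frac14\int_0^1|Q_1-Q_2(\cdot+\theta)|^2+\int_0^1|Q-P_\theta|^2$$
over $\theta$ and $Q$. The first term is at least $\theta^2$ by Jensen's inequality, and equals $\frac1{16}+O(h^2)$ at $\theta=0$. So only $|\theta|\le\frac12$ matters. In that range, with $\theta=ht$, it equals
$$\text{const}+h^2\Big(\tfrac34t^2+\tfrac\alpha{4\pi}(1-\cos2\pi t)\Big).$$
The true barycenter therefore has $\theta=0$.

On $Y=h(\mathbb Z+s_0)$, the best $Q$ is the rounding of $P_\theta$. This adds $h^2f(t/2-s_0)$ to the cost, where
$$f(s)=\int_0^1\operatorname{dist}^2\big(u+s+\tfrac\alpha2\sin2\pi u,\ \mathbb Z\big)\,du.$$
The function $f$ is smooth. It is nonconstant because $u+\frac\alpha2\sin2\pi u$ is not uniform modulo 1, and no Fourier coefficient of $\operatorname{dist}^2(\cdot,\mathbb Z)$ vanishes. Choose $s_0$ with $f'(-s_0)\ne0$. The resulting function of $t$ is coercive, independent of $h$, and not stationary at zero. Hence every optimal $\theta$ has $|\theta|\asymp h$.

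The measure $\nu^*$ gives mass $\frac12$ to each of the separated arcs $[-\frac14,\frac14]$ and $[\frac34,\frac54]$. The measure $\nu_Y^*$ gives masses $\frac12-\theta$ and $\frac12+\theta$ to their $O(h)$-neighborhoods. Thus $W_p^p(\nu_Y^*,\nu^*)\gtrsim h$.

For $d>1$, take products with the uniform measure and a square grid on $(\mathbb R/\mathbb Z)^{d-1}$. The objective is at least the sum of the objectives of the two marginals, with equality for products. So the first marginals of the minimizers solve the circle problems, and the lower bound persists. This proves Theorem 4.1(3). ∎

## 6 Conclusion and Future Directions

Every quasi-uniform mesh gives the optimal order of $W_1$ error when one input has bounded density. Whether the weights also recover the density is decided by the patch test. In dimension at least five, a multilevel update achieves both with an optimal number of samples.

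Several questions remain. We have not shown that $T_0$ is optimal for $d\le4$, and our constants depend on $J$. Theorem 4.2 is qualitative and requires all inputs to be absolutely continuous. No uniform rate of convergence to the density is possible in that class, since equal inputs reduce the problem to histogram approximation of an arbitrary density. It would be useful to obtain a rate from smoothness of the inputs alone.

## References

[1] M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[2] J. Bramble, J. Pasciak, J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.

[3] G. Carlier, A. Delalande, Q. Mérigot. Quantitative stability of barycenters in the Wasserstein space. *Probab. Theory Related Fields*, 2024.

[4] G. Carlier, A. Delalande, Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.*, 2024.

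[5] G. Carlier, I. Ekeland. Matching for teams. *Economic Theory*, 2010.

[6] D. Cordero-Erausquin, R. McCann, M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.*, 2001.

[7] M. Cuturi, G. Peyré. A smoothed dual approach for variational Wasserstein problems. *SIAM J. Imaging Sci.*, 2016.

[8] J. Delon, J. Salomon, A. Sobolevski. Fast transport optimization for Monge costs on the circle. *SIAM J. Appl. Math.*, 2010.

[9] P. Dvurechensky, D. Dvinskikh, A. Gasnikov, C. Uribe, A. Nedić. Decentralize and randomize: faster algorithm for Wasserstein barycenters. *NeurIPS*, 2018.

[10] P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

[11] A. Genevay, M. Cuturi, G. Peyré, F. Bach. Stochastic optimization for large-scale optimal transport. *NeurIPS*, 2016.

[12] F. Murat. Compacité par compensation. *Ann. Scuola Norm. Sup. Pisa*, 1978.

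[13] T. Ilmanen. The level-set flow on a manifold. *Proc. Sympos. Pure Math.* 54, 1993.

[14] B. Irons, A. Razzaque. Experience with the patch test for convergence of finite elements. In *The Mathematical Foundations of the Finite Element Method*, 1972.

[15] K. Kim, B. Zhou, C. Zhu, X. Chen. Sobolev gradient ascent for optimal transport: barycenter optimization and convergence analysis. Preprint, 2025.

[16] Y.-H. Kim, B. Pass. Wasserstein barycenters over Riemannian manifolds. *Adv. Math.*, 2017.

[17] R. McCann. Polar factorization of maps on Riemannian manifolds. *Geom. Funct. Anal.*, 2001.

[18] Q. Mérigot. Sharp stability of Brenier maps via quantitative regularity of potentials. Preprint, 2026.

[19] J. Niles-Weed, Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 2022.

[20] S. Park, D. Slepčev. Geometry and analytic properties of the sliced Wasserstein space. *J. Funct. Anal.*, 2025.

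[21] M. Staib, S. Claici, J. Solomon, S. Jegelka. Parallel streaming Wasserstein barycenters. *NeurIPS*, 2017. arXiv:1705.07443.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[23] P. Xu, C. Zhu, X. Chen. A unified approach for computing Wasserstein barycenters of discrete and continuous measures. arXiv:2605.11270, 2026.

## A Smooth Potentials

*Proof of Lemma 3.1.* The argument is a version of Ilmanen's insertion lemma [13]. Weak duality gives $\frac1J\sum_j\int f_j^M\,d\mu_j\le F^*$ whenever $\sum_jf_j\ge0$. If equality holds, it is therefore preserved by lowering the functions while keeping their sum nonnegative.

Start with the double transforms of optimal potentials. They attain equality, have nonnegative sum, and are uniformly Lipschitz and semiconcave. Their sum vanishes somewhere, since otherwise subtracting a constant would contradict weak duality. After adding constants that sum to zero, they are uniformly bounded.

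Extend them to $\mathbb R^{d'}$ by composing with a tubular projection and multiplying by a common smooth nonnegative cutoff. This gives bounded $K$-semiconcave functions $f_j$ with $K\le C$ and $\sum_jf_j\ge0$.

Let $q(y)=JK|y|^2/2$. For $j=1,\dots,J$ in turn, replace $f_j$ by $\operatorname{conv}(f_j+q)-q$, where $\operatorname{conv}$ is the convex envelope. This lowers $f_j$. The sum stays nonnegative because $q-\sum_{k\ne j}f_k$ is a convex minorant of $f_j+q$.

Convex envelopes preserve uniform upper bounds on second differences, as one sees by translating all points of a convex combination. So the new $f_j$ is $K$-semiconcave and $JK$-semiconvex.

Finally, set $\psi_j=f_j-\frac1J\sum_kf_k\le f_j$. These functions are bounded above, sum to zero, and have bounded Hessians. Their $C^{1,1}$ norms are therefore at most $C$. ∎

## B Stochastic Gradient Bound

*Proof of Theorem 3.1.* Let $\mathcal L^s$ be $\mathcal L_Y$ formed with the laws of round $s$. By (B1), $|\mathcal L^s-\mathcal L_Y|\le C\Delta$. If $v_s$ denotes the current potentials, the choice of $z_s$ gives
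$$\mathcal L^s(\delta_{z_s},v_s)\le\mathcal L^s(\nu_Y^*,v_s)\le F_Y^*+C\Delta.$$
Put $g_s^j=\Phi(z_s)-\Phi(y_s^j)$, and let $\bar g_s^j$ be its expectation given the past. This is a supergradient, at $\theta_s^j$, of the $j$th term of $J\mathcal L^s(\delta_{z_s},\cdot)$. For every $v_j=\langle\theta^j,\Phi\rangle$, concavity gives
$$\mathcal L_Y(\bar\nu_T,v)-F_Y^*\le C\Delta+\frac1{JT}\sum_{j,s}\langle\bar g_s^j,\theta^j-\theta_s^j\rangle.$$
Additive constants do not affect $\mathcal L_Y$. By Lemma 3.2, it thus suffices to take the supremum over $|\theta^j|^2\le C\Sigma$.

Fix $j$ and split the sum as
$$\sum_s\langle g_s,\theta-\theta_s\rangle+\Big\langle\sum_s(\bar g_s-g_s),\theta\Big\rangle-\sum_s\langle\bar g_s-g_s,\theta_s\rangle.$$
Telescoping $|\theta_s-\theta|^2$ bounds the first term by $\frac12\sqrt T(|\theta|^2+\max_s|g_s|^2)\le C\Sigma\sqrt T$. The supremum of the second has expectation at most $C\Sigma\sqrt T$, by Cauchy–Schwarz and orthogonality of martingale increments. The third does not depend on $\theta$ and has mean zero. The theorem follows because $\Sigma/\sqrt T=h^2\sqrt{T_0/T}$. ∎

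## C Two Lemmas on Patterns

Both proofs use the fact that rounding has no net displacement at large scales. Precisely, $m_A(\xi)=\min_{z\in Z}q_A(\xi-z)$ is Lipschitz, and
$$\xi-\Pi^A\xi=A^{-1}\nabla m_A(\xi)\ \text{ a.e.},\qquad m_A(\xi)+|\xi-\Pi^A\xi|\le C(A).\tag{10}$$

*Proof of Lemma 4.4.* The argument is of div–curl type [12]. Put $\mathcal V=\sum_{z\sim z'}|u(z)-u(z')|$. On $B_{N-4}$, let $\tilde u$ be the convolution of $u\circ\Pi^I$ with a smooth probability density supported in $B_1$. Then $\int|\nabla\tilde u|\le C\mathcal V$. After subtracting a constant from $u$, the Poincaré inequality gives $\int|\tilde u|\le CN\mathcal V$.

Nearby points of $Z$ are joined by paths of bounded length. Hence, for large $N$, the integral of $|u\circ\Pi^A-\tilde u|$ over the $C(A)$-neighborhood of $\operatorname{supp}\chi_N$ is at most $C(A)\mathcal V$. Taylor expansion of $\chi_N$ now gives
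$$\int\big[\chi_N(\xi)-\chi_N(\Pi^A\xi)\big]u(\Pi^A\xi)\,d\xi=\int\tilde u\,\nabla\chi_N\cdot(\xi-\Pi^A\xi)\,d\xi+O(\mathcal V/N).$$
By (10), the last integral is $-\int m_A\operatorname{div}(\tilde uA^{-1}\nabla\chi_N)=O(\mathcal V/N)$. Therefore
$$\int\chi_N\,u\circ\Pi^A=\sum_z\chi_N(z)u(z)|V_z^A|+O(\mathcal V/N).$$
Subtract this from the same formula for $I$. The sums cancel because $Z$ is balanced. ∎

*Proof of Lemma 4.5.* We use the smoothing effect of averaging over directions, which also underlies the comparison of sliced distances with negative Sobolev norms in [20].

Take any sequence of admissible patterns and matrices with $N\to\infty$. Put $\omega=\omega_1$, $P_N(x)=\Pi^A(Nx)/N$ and $U_N=N(P_N-\mathrm{id})$. By (10), $U_N$ is bounded and tends weakly to zero. After rescaling, the claim is
$$N^2\int W_2^2(e_\#\omega,e_\#P_{N\#}\omega)\,de\to0.$$
On the line, the monotone coupling gives $W_2^2\le W_\infty W_1$, and here $W_\infty\le C/N$. So it suffices to show that $N\int W_1\,de\to0$.

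Fix $s\in(0,1)$. Convolve both measures with a mollifier $\phi$ of radius $s/N$, which changes $NW_1$ by at most $2s$. Then $N(\omega-P_{N\#}\omega)*\phi=\operatorname{div}f_N$, where
$$f_N(x)=\int_0^1\!\!\int\phi\big(x-x'-tU_N(x')/N\big)\,U_N(x')\,\omega(x')\,dx'\,dt.$$
The fields $f_N$ are supported in a fixed ball, are bounded in terms of $s$, and tend weakly to zero.

Let $\Psi_N(e,r)$ be the flux of $f_N$ through $\{e\cdot x=r\}$. It equals $N$ times the difference of the projected distribution functions. Thus $NW_1=\int|\Psi_N(e,r)|\,dr$ for the mollified measures. By the Fourier slice theorem and Plancherel's identity,
$$\iint\Psi_N(e,r)^2\,dr\,de\le C\int_{\mathbb R^d}|\hat f_N(k)|^2\,|k|^{1-d}\,dk.$$
On $|k|\le K$, the right side tends to zero by dominated convergence. The remaining part is at most $C(s)K^{1-d}$, which is small for large $K$ because $d\ge2$. So $\Psi_N\to0$ in $L^2$, and hence in $L^1$ since the supports are bounded. Letting $s\to0$ completes the proof. ∎
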